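# Short Proofs of the Birge–Teboulle Bound and Two of Its Refinements

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Birge–Teboulle upper bound on the expectation of a convex function is proved, under the original hypotheses, by one interchange of supremum and expectation. This condenses the first original proof but is not simpler in substance. A real simplification is obtained for the refined bound for functions with convex gradient on a convex subset of the nonnegative orthant. That bound is proved without second derivatives, inversion of the gradient, or independence.

**Keywords:** Convex Functions, Conjugate Functions, Slater's Inequality, Value of Information

## 1. INTRODUCTION

Upper bounds on the expectation of a convex function are used in stochastic programming when direct integration is difficult. The main theorem of Birge and Teboulle [1987], their Theorem 3.1, states that

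$$E\phi(X)\le EX^T\nabla\phi(X)-\phi^*(E\nabla\phi(X))$$

whenever $\phi$ is convex and differentiable and the three expectations are finite. Below, "BT" refers to the 1987 report and its numbering.

The closest predecessor is the inequality of Slater [1981] for monotone convex functions, which Pečarić [1985] extended to several variables. BT give two proofs of their theorem. The first integrates the gradient inequality and optimizes over a free point. The second combines Fenchel's equality with Jensen's inequality for $\phi^*$. The inequality with a free point also appears in Matić and Pečarić [2000] and, for operators, in Hansen, Pečarić and Perić [2006, Theorem 6]. Optimizing the point amounts to minimizing an expected Bregman divergence; see Pfau [2025, Lemma 2.2].

This note reads the bound as the comparison, due in stochastic programming to Madansky [1960], between deciding before and after an observation. The refinements use conditioning on a partition, a standard device found, for example, in Huang, Ziemba and Ben-Tal [1977].

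**For the main theorem, this note falls short of a proof that is simpler in substance than the simplest known one.** The proof given is complete and at full strength, but it rests on the same pointwise inequality as BT's first proof. Arguments are actually eliminated in the proofs of BT's equality case (5.9), bound (6.9), Lemma 6.1 and Theorem 6.2.

Section 2 treats the bound in $\mathbb R$ and Section 3 the bound in $\mathbb R^n$; they can be read independently. Section 4 compares the proofs, Section 5 gives the refinements, and Section 6 concludes.

## 2. THE UPPER BOUND IN $\mathbb R$

Let $X$ take values in $(a,b)$, where $-\infty\le a<b\le+\infty$, and let $\phi:(a,b)\to\mathbb R$ be convex and differentiable. Put $Y=\phi'(X)$ and $\phi^*(y)=\sup_{a<u<b}(uy-\phi(u))$. Assume that $\phi(X)$, $Y$ and $XY$ are integrable.

**Theorem 2.1** (BT, Theorems 2.1 and 3.2) If $\phi$ is nondecreasing and $EY>0$, then $s:=E(XY)/EY$ lies in $(a,b)$ and

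$$E\phi(X)\le E(XY)-\phi^*(EY)\le\phi(s).\tag{2.1}$$

**Proof:** For each outcome, $u\mapsto uY-\phi(u)$ has derivative $\phi'(X)-\phi'(u)$. It is therefore nondecreasing up to $X$ and nonincreasing afterwards. Hence

$$\phi^*(EY)=\sup_u E(uY-\phi(u))\le E(XY-\phi(X)),$$

which is the first inequality.

Since $Y\ge0$ and $EY>0$, we have $E((X-a)Y)>0$ if $a$ is finite and $E((b-X)Y)>0$ if $b$ is finite. Thus $s\in(a,b)$. Taking $u=s$ gives $\phi^*(EY)\ge E(XY)-\phi(s)$, which is the second inequality. □

## 3. THE UPPER BOUND IN $\mathbb R^n$

From now on, $X$ is a random vector with values in a convex set $S\subset\mathbb R^n$, and $\phi:S\to\mathbb R$ is convex and differentiable. Put

$$Y=\nabla\phi(X),\qquad \phi^*(y)=\sup_{u\in S}\,(u^Ty-\phi(u)).$$

Assume that $\phi(X)$, $Y$ and $X^TY$ are integrable. The set $S$ may be the support of $X$, as in BT, or a larger convex domain. It need not be open or bounded, and $X$ need not have a mean.

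**Theorem 3.1** (BT, Theorem 3.1)

$$E\phi(X)\le EX^TY-\phi^*(EY)=:C.\tag{3.1}$$

**Proof:** For each outcome, $h(u)=u^TY-\phi(u)$ is concave with zero gradient at $X$. It is therefore largest at $X$, since for $u\in S$

$$h(u)-h(X)\le\frac{h(X+t(u-X))-h(X)}{t}\longrightarrow0\qquad(t\downarrow0).$$

Hence

$$\phi^*(EY)=\sup_{u\in S}E\big(u^TY-\phi(u)\big)\le E\big(X^TY-\phi(X)\big).\qquad\square\tag{3.2}$$

**Remarks 3.1**

(1) The supremum in (3.2) is over a nonempty set and is bounded above, so $C$ is finite.

(2) The statement that $X$ maximizes $h$ is the definition of $Y\in\partial\phi(X)$. Thus (3.2) also proves BT's nondifferentiable version, for any measurable subgradient $Y$ satisfying the integrability assumptions.

(3) Regard $h(u)$ as the payoff of a decision $u$. The left side of (3.2) is the optimal expected payoff when $u$ is chosen before $X$ is observed, and the right side is the optimum when it is chosen afterwards. The error $C-E\phi(X)$ is therefore an expected value of perfect information, in the sense of Avriel and Williams [1970]. □

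## 4. COMPARISONS OF PROOFS

Unlike BT's second proof, the proof above uses neither Jensen's inequality, nor the convexity of $\phi^*$, nor the random variable $\phi^*(Y)$. Compared with their first proof, it saves only the passage through an infimum and its conversion into a conjugate. Its pointwise step is

$$\psi(x):=x^T\nabla\phi(x)-\phi(x)=\max_{u\in S}\big(u^T\nabla\phi(x)-\phi(u)\big),\tag{4.1}$$

which is the gradient inequality rearranged.

Conversely, Theorem 3.1 for a constant vector $X=x$ is exactly (4.1). Any proof of the theorem as stated here must therefore establish (4.1), and only the line (3.2) lies between the two statements. This suggests that little remains to be removed, though it does not prove that no simpler argument exists.

In the following two examples, the form of the argument gives a larger saving.

**Example 4.1** (BT, equality (5.9)) Let $\phi(x)=\max_{1\le i\le k}(x-t)^T\pi^i$ on $\mathbb R^n$, with $t,\pi^1,\dots,\pi^k$ fixed. Let $Y$ be a measurable choice of a vector $\pi^i$ attaining the maximum at $X$, and assume that $\phi(X)$ is integrable. Then

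$$X^TY-\phi(X)=t^TY=t^TY-\phi(t).$$

The choice $u=t$ gives equality in (3.2), so $C=E\phi(X)$. There is no need to compute $\phi^*$, which BT do using the formula for the conjugate of a maximum. □

**Example 4.2** (BT, Lemma 6.1) Suppose that $S\subset\mathbb R^n_+$ and that each component of $\nabla\phi$ is convex. Every $u\in S$ is nonnegative, so (4.1) expresses $\psi=\phi^*\circ\nabla\phi$ as a maximum of convex functions of $x$. Hence $\psi$ is convex.

BT's proof uses the Hessian of $\phi$ and the relation $\nabla\phi^*=(\nabla\phi)^{-1}$. The present argument needs neither, so it also applies when the gradient is not injective. □

## 5. REFINING THE BOUND IN $\mathbb R$ AND $\mathbb R^n$

Keep the assumptions of Section 3. Let the events $A_1,\dots,A_m$ partition the sample space up to a null set, with $p_j=\Pr(A_j)>0$. Put $y_j=E(Y\mid A_j)$.

**Theorem 5.1**

$$E\phi(X)\le C_A:=EX^TY-\sum_jp_j\phi^*(y_j)\le C.\tag{5.1}$$

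**Proof:** For the first inequality, apply (3.2) conditionally on $A_j$, multiply by $p_j$ and sum. For the second, take the supremum over $u\in S$ in

$$u^TEY-\phi(u)=\sum_jp_j\big(u^Ty_j-\phi(u)\big)\le\sum_jp_j\phi^*(y_j).\qquad\square$$

The next proof uses Jensen's inequality in the following form (Dudley [2002], Section 10.2). If $Z$ is integrable with values in a convex set $S\subset\mathbb R^n$, then $EZ\in S$. If also $g:S\to\mathbb R$ is convex and $g(Z)$ is integrable, then $g(EZ)\le Eg(Z)$.

**Theorem 5.2** Suppose in addition that $X$ is integrable, $S\subset\mathbb R^n_+$, and each component of $\nabla\phi$ is convex. Put $x_j=E(X\mid A_j)$. Then

$$E\phi(X)\le C_A\le EX^TY-\sum_jp_j\psi(x_j).\tag{5.2}$$

**Proof:** Jensen's inequality on $A_j$ gives $x_j\in S$ and $y_j\ge\nabla\phi(x_j)$ componentwise. Since $x_j\ge0$,

$$\phi^*(y_j)\ge x_j^Ty_j-\phi(x_j)\ge\psi(x_j).$$

Substitute this in (5.1). □

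**Remarks 5.1** Let $Z$ be an integrable real random variable that is not almost surely constant. Put $\beta=\Pr(Z\ge EZ)\in(0,1)$ and $d=E|Z-EZ|$. The positive and negative parts of $Z-EZ$ both have mean $d/2$, so

$$E(Z\mid Z\ge EZ)=EZ+\frac d{2\beta},\qquad E(Z\mid Z<EZ)=EZ-\frac d{2(1-\beta)}.\tag{5.3}$$

(1) Let $n=1$ and let $Y$ be nonconstant. Take $Z=Y$ and partition by the two events in (5.3). Theorem 5.1 becomes

$$E\phi(X)\le E(XY)-\beta\,\phi^*\Big(EY+\frac d{2\beta}\Big)-(1-\beta)\,\phi^*\Big(EY-\frac d{2(1-\beta)}\Big)\le C.$$

This is BT's bound (6.9).

(2) In Theorem 5.2, let $S$ be a rectangle and let $X$ have independent nonconstant components $X_k$, with parameters $\beta_k,d_k$. Partition into $2^n$ events according to which of the inequalities $X_k\ge EX_k$ hold. By independence, each $p_j$ is a product of factors $\beta_k$ or $1-\beta_k$, and the $k$th coordinate of $x_j$ is the corresponding value in (5.3) for $Z=X_k$.

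The sum $\sum_jp_j\psi(x_j)$ is then BT's quantity $L_\psi$, and (5.2) gives their Theorem 6.2. Independence serves only to evaluate $p_j$ and $x_j$.

(3) BT derive both results from the lower bounds of Ben-Tal and Hochman [1972], and the second also from their Lemma 6.1. Neither is invoked here. □

**Example 5.1** Let $\phi(x)=x^3$ on $S=(0,1)$, let $X$ be uniform, and partition at $X=1/2$. Then $E\phi(X)=1/4$, $E(XY)=3/4$, $EY=1$ and $\psi(x)=2x^3$. Also $\phi^*(y)=2(y/3)^{3/2}$ for $0<y<3$. The conditional means are $(x_1,x_2)=(1/4,3/4)$ and $(y_1,y_2)=(1/4,7/4)$. Thus

$$C_A=\frac34-\frac{1+7^{3/2}}{12^{3/2}}\simeq0.2804.$$

BT's Theorem 6.2 gives $5/16=0.3125$, and $C\simeq0.3651$. So $C_A$ can be strictly better than the bound of that theorem. In exchange, it requires $\phi^*$ and the conditional means of the gradient. □

## 6. CONCLUSIONS

The Birge–Teboulle bound follows at full strength from the maximality of a stationary point of a concave function and one interchange of supremum and expectation. For the main theorem this is an economy of presentation only. The same formulation gives simpler proofs of the piecewise linear equality case and of two refinements. For an integrable random vector and a convex gradient on a convex subset of $\mathbb R^n_+$, it also extends the multivariate refinement to dependent components and arbitrary finite partitions.
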